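\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Wr}{Wr}

\begin{document}

\title[Higher order decay to equilibrium]{Rigidity of accelerated higher order decay to equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $e^{-U}$ be any smooth positive probability density on $\R^n$. We prove that the exponential $L_2$ decay rates of the $k$-th gradients of the semigroup generated by $\Delta-\nabla U\cdot\nabla$ are bounded in $k$ unless, up to a rigid motion, $e^{-U}$ is a product of Gaussian densities and explicit exceptional Hermite weights. For these products we compute all the rates. They are also the only such densities for which the generator has an orthonormal basis of polynomial eigenfunctions.
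\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gradient bounds for Markov semigroups, and the decay to equilibrium which they imply, have been studied for several decades, see e.g. \cite{BGL}, \cite{KOZ} and references therein. For the standard Ornstein--Uhlenbeck semigroup the gradient of order $k$ decays like $e^{-kt}$, so every additional derivative improves the rate. For the generator $\Delta-\nabla U\cdot\nabla$, under regularity conditions of the type introduced by Adams \cite{A}, Wang and Zegarlinski \cite[Theorem 16]{WZ} obtained decay of higher order gradients at a single rate, the spectral gap. They also gave heuristic arguments, in which the Hessian of $U$ enters with a factor $k$, suggesting faster decay for strictly convex $U$, possibly under further restrictions.

In this paper we find all smooth potentials with integrable $e^{-U}$, in every dimension, for which the rates are unbounded in $k$. They are exactly those for which $e^{-U}$ splits, in suitable orthogonal coordinates, into translates and dilates of the weights
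\[
e^{-x^2/2},\qquad \frac{e^{-x^2/2}}{(x^2+1)^2},\qquad \frac{e^{-x^2/2}}{(x^4+6x^2+3)^2},\qquad\dots
\]
Thus linear growth of the rates does occur for some non-Gaussian strictly convex potentials. For each potential outside this list, convex or not, there is one exponential rate which cannot be exceeded at any order. No growth, convexity or analyticity condition is assumed.

Unbounded rates force the eigenfunctions to be polynomials, so the problem leads to a classification of the kind begun by Bochner \cite{Bo}. The classifications known to us rest on information about degrees. In \cite{BOZ} the generator preserves the polynomials of degree at most $k$ for every $k$, which in our setting makes $\nabla U$ affine. The inverse theorem of \cite{M} assumes a radial eigenpolynomial of each degree. The closest result is the one dimensional theorem of \cite{GGM}, where finitely many degrees may be missing; the case of several variables is raised in \cite{HHV}. Here we know only that the eigenpolynomials are complete in $L_2$, and this by itself says little about degrees: for example, the polynomials in $x^3+x$ are dense in $L_2(e^{-x^4}dx)$. The one dimensional weights in the list are known, see \cite{DEK}, \cite{GGrM}, and \cite{KY} for related diffusions. Our contribution is that the list is exhaustive.

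We first state the result and compute the rates for the models. Then we prove a sharp growth bound for the eigenfunctions in $\CC^n$, which remains valid across the complex poles of the drift. This bound replaces the counting of degrees and is used twice. With Hadamard's fundamental solution it shows that the poles lie on mutually orthogonal families of hyperplanes. With Bernstein's inequality it shows that $U$ grows at most quadratically. Finally we identify the one dimensional factors, using a theorem of Oblomkov \cite{O} and Sylvester's theorem on prime divisors of consecutive integers.

\section{Decay Rates of Higher Order}

Let $U\in C^\infty(\R^n)$ be a real function such that $d\mu\equiv e^{-U}dx$ is a probability measure. The operator
\[
L\equiv-\Delta+\nabla U\cdot\nabla
\]
is nonnegative and essentially self-adjoint on $C_0^\infty\subset L_2(\mu)$, see \cite{BGL}. We use the same symbol for its closure and put $P_t\equiv e^{-tL}$. We have
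\[
e^{-U/2}Le^{U/2}=-\Delta+V,\qquad V\equiv\tfrac14\nabla U\cdot\nabla U-\tfrac12\Delta U .
\]
Let $m_0\ge0$ be the spectral gap of $L$, let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $|\nabla^kf|^2\equiv\sum_{|\alpha|=k}|\nabla^\alpha f|^2$. On $\CC^n$ the dot product is bilinear and $|\cdot|$ is the Hermitian norm.

\begin{definition}
For $k\ge1$ the decay rate $\rho_k$ is the supremum of those $\rho>0$ for which every $f\in C_0^\infty$ satisfies
\[
\mu|\nabla^kP_tf|^2=O(e^{-2\rho t})\qquad\text{as }t\to\infty .
\]
If there is no such $\rho$, we put $\rho_k\equiv0$.
\end{definition}

The implied constant may depend on $f$ and $k$ in any way. Hence an upper bound on $\rho_k$ limits all decay estimates of this form, whatever norm of $f$ they involve. Under its hypotheses, \cite[Theorem 16]{WZ} gives $\rho_k\ge m_0$.

Let $H_l$ be the monic Hermite polynomials, so that $H_{l+1}=xH_l-lH_{l-1}$ and $H_l'=lH_{l-1}$. For even $m\ge0$ put
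\[
h_m(x)\equiv i^mH_m(-ix)=\frac1{\sqrt{2\pi}}\int(x+y)^me^{-y^2/2}dy>0,
\]
\[
\mathcal D_m\equiv\{0\}\cup\{m+1,m+2,\dots\}.
\]

\begin{theorem}\label{main}
For any smooth $U$ on $\R^n$ with $\int e^{-U}dx=1$ the following are equivalent.
\begin{itemize}
\item[(i)] $\sup_k\rho_k=\infty$.
\item[(ii)] $L_2(\mu)$ has an orthonormal basis of real polynomial eigenfunctions of $L$.
\item[(iii)] After a rigid motion,
\begin{equation}\label{model}
U(x)=\sum_{i=1}^n\Big(\frac{\omega_ix_i^2}2+2\log h_{m_i}(\sqrt{\omega_i}\,x_i)\Big)+\mathrm{const}
\end{equation}
with some $\omega_i>0$ and even integers $m_i\ge0$.
\end{itemize}
In this case
\begin{equation}\label{rates}
\rho_k=\min\Big\{\sum_i\omega_id_i:\ d_i\in\mathcal D_{m_i},\ \sum_id_i\ge k\Big\}.
\end{equation}
\end{theorem}

For instance, $U=x^2/2+2\log(1+x^2)+\mathrm{const}$ has $\rho_k=\max\{k,3\}$. The implication (i)$\Rightarrow$(ii) is immediate from the following lemma and the spectral theorem.

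\begin{lemma}\label{spectral}
If $0\le\Lambda<\rho_k$, then the range of $E_\Lambda\equiv\mathbf 1_{[0,\Lambda]}(L)$ is contained in $\mathcal P_{k-1}$. In particular it has a finite basis of polynomial eigenfunctions.
\end{lemma}

\begin{proof}
Fix $\rho\in(\Lambda,\rho_k)$, $|\alpha|=k$ and real $f,\varphi\in C_0^\infty$. Put $g\equiv(-1)^ke^U\nabla^\alpha(\varphi e^{-U})$ and let $\nu$ be the signed spectral measure of the pair $f,g$. Then
\[
\int e^{-\lambda t}d\nu(\lambda)=\mu(\varphi\,\nabla^\alpha P_tf)=O(e^{-\rho t}).
\]
Multiplying by $e^{zt}$ and integrating over $t>0$, we see that $\int(\lambda-z)^{-1}d\nu(\lambda)$ extends holomorphically to $\re z<\rho$. By Stieltjes inversion $\nu$ vanishes on $[0,\rho)$, so $\mu(g\,E_\Lambda f)=0$. By density this holds for all $f\in L_2(\mu)$. Hence $\nabla^\alpha E_\Lambda f=0$ in the sense of distributions.
\end{proof}

For many potentials there is no gain at all.

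\begin{proposition}
If $x\cdot\nabla U(x)/|x|^2\to\infty$ as $|x|\to\infty$, then $\rho_k\le m_0$ for every $k$.
\end{proposition}

\begin{proof}
By Lemma \ref{spectral} it suffices to show that a polynomial $u$ with $Lu=\lambda u$ is constant. Let $d\equiv\deg u$ and $\Phi_\varepsilon\equiv|x|^{1/2}+\varepsilon|x|^{d+1}$. Since $L|x|^s=s|x|^{s-2}(x\cdot\nabla U-s-n+2)$, there is $R$ such that $L\Phi_\varepsilon>\lambda\Phi_\varepsilon$ on $|x|\ge R$ for all $\varepsilon>0$. So the functions $\pm u/\Phi_\varepsilon$, which vanish at infinity, have no positive local maximum in $|x|>R$. Thus $|u|\le C\Phi_\varepsilon$ there, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives $d=0$.
\end{proof}

For example, $U=|x|^2/2+\varepsilon|x|^4+\mathrm{const}$ satisfies $\nabla^2U\ge I$, but $\sup_k\rho_k\le m_0\le1/\mu(x_1^2)$, which tends to $1$ as $\varepsilon\downarrow0$.

\section{Models with Accelerated Decay}

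\begin{proposition}\label{models}
A potential of the form \eqref{model} is uniformly convex, and its derivatives of every order at least two are bounded. Its rates are given by \eqref{rates}, and there are constants $C_k$ such that
\begin{equation}\label{decay}
\mu|\nabla^kP_tf|^2\le C_ke^{-2\rho_kt}\mu(f-\mu f)^2,\qquad t\ge1,\ f\in L_2(\mu).
\end{equation}
\end{proposition}

\begin{proof}
First let $n=1$, $\omega_1=1$ and $h\equiv h_m$, so that $h''+xh'=mh$. The function $U'-x=2h'/h$ is rational, has no real poles and vanishes at infinity. This gives the bounds on derivatives, and $U''\to1$ at infinity. The even function $\psi\equiv e^{x^2/4}h$ solves $\psi''=(x^2/4+m+\frac12)\psi$. Hence $(\psi^2U'')'=x\psi^2$ and $U''(0)=2m+1$, so $U''>0$ everywhere.

For $l\ge0$ the polynomial $u\equiv hH_{l+1}+h'H_l$ has degree $d=m+l+1$ and
\[
u'=d\,hH_l,\qquad Lu=-u''+(x+2h'/h)u'=d\,u .
\]
If $g$ in the form domain is orthogonal to all these $u$, then $\mu(g'u')=0$. This says that $g'/h\in L_2(e^{-x^2/2}dx)$ is orthogonal to every $H_l$, so $g$ is constant. As the spectrum is discrete, these polynomials and the constant function form an eigenbasis.

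In general, taking products, we get an orthonormal eigenbasis $(u_d)$ indexed by $d\in\prod_i\mathcal D_{m_i}$. The degree of $u_d$ is $|d|\equiv\sum_i d_i$ and its eigenvalue is $\omega\cdot d$. Let $\kappa$ be the right hand side of \eqref{rates}. Lemma \ref{spectral} gives $\rho_k\le\kappa$.

The commutator $[L,\nabla^\alpha]$ has order at most $|\alpha|$ and bounded coefficients. Applying $\mu|\nabla g|^2=\mu(gLg)$ to $g=\nabla^\alpha u_d$, we get by induction $\|\nabla^ku_d\|_2\le C(1+\omega\cdot d)^{k/2}$. Therefore, for $t\ge1$,
\[
\|\nabla^kP_tf\|_2\le C\|f-\mu f\|_2\sum_{|d|\ge k}(1+\omega\cdot d)^{k/2}e^{-t\,\omega\cdot d}\le C'e^{-\kappa t}\|f-\mu f\|_2 .
\]
This gives $\rho_k=\kappa$ and \eqref{decay}.
\end{proof}

It remains to prove (ii)$\Rightarrow$(iii). From now on we work under the following assumption.

\medskip
\noindent\textbf{Assumption (P):} $L_2(\mu)$ has an orthonormal basis $(u_j)$ of real polynomials with $Lu_j=\lambda_ju_j$. We write $\tau_j\equiv(1+\lambda_j)^{1/2}$.

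\section{Growth of Eigenfunctions in the Complex Domain}

\begin{lemma}\label{rational}
Assume {\rm(P)}. For every $\varepsilon>0$ the sum $\sum_je^{-\varepsilon\tau_j}u_j(x)^2$ is locally bounded on $\R^n$. Moreover $\nabla U=b/w$ is rational, and the least common denominator $w$ of its components has no real zeros.
\end{lemma}

\begin{proof}
For a ball $B$ and a large integer $p$, elliptic regularity gives $\|g\|_{C^1(B)}\le C\|(1+L)^pg\|_2$. By duality $\sum_j\tau_j^{-4p}u_j(x)^2\le C^2$ on $B$, which proves the first claim.

The same estimate shows that the expansion of any $f\in C_0^\infty$ converges in $C^1(B)$. So, for each $x_0\in\R^n$, the vectors $\nabla u_j(x_0)$ span $\R^n$. Choose $n$ eigenfunctions whose Jacobian determinant $J$ is nonzero at $x_0$. By Cramer's rule, applied to $\nabla U\cdot\nabla u_j=\Delta u_j+\lambda_ju_j$, the field $J\nabla U$ is polynomial. Thus $w$ divides $J$, and $w(x_0)\ne0$.
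\end{proof}

\begin{theorem}\label{growth}
Assume {\rm(P)}. For every compact $K\subset\CC^n$ there is a ball $B\subset\R^n$ such that, for every $\varepsilon>0$,
\[
|u_j(z)|\le C_\varepsilon\,e^{(|\im z|+\varepsilon)\tau_j}\|u_j\|_{L_2(B)},\qquad z\in K,
\]
with $C_\varepsilon$ independent of $j$.
\end{theorem}

Near the real domain, bounds of this type go back to Boutet de Monvel \cite{BdM}. The point here is that $K$ may meet the poles of $\nabla U$. The proof is a quantitative version of continuation across noncharacteristic surfaces \cite{Ze}, and relies on the following lemma. Fix an integer $N\ge\max\{1,\deg w\}$.

\begin{lemma}\label{local}
Let $z_0$ lie in a fixed bounded subset of $\CC^n$, and let $0<r\le1$, $M\ge1$, $\xi\in\CC^n$. Suppose that a polynomial $u$ satisfies $Lu=\lambda u$, $u(z_0)\ne0$ and
\[
\log|u(z)/u(z_0)|\le\re\xi\cdot(z-z_0)+M\qquad\text{for }|z-z_0|\le r .
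\]
Then, with $\delta\equiv M/r+r^{-N}$,
\[
|\xi\cdot\xi+\lambda|\le C\delta(|\xi|+\delta),
\]
where $C$ depends only on $U$, $N$ and the bounded set.
\end{lemma}

\begin{proof}
Let $w^*$ be the maximum of $|w|$ on the ball $|z-z_0|\le r$. By equivalence of norms on $\mathcal P_N$ we have $|\nabla^\alpha w|\le Cr^{-|\alpha|}w^*$ on this ball. Some derivative of $w$ is a nonzero constant, so $w^*\ge cr^N$. Let $\mathbb T$ be the torus $|z_i-z_{0,i}|=r/(2\sqrt n)$, $i=1,\dots,n$. Mahler's inequality bounds the coefficients of a polynomial of given degree by a constant times its geometric mean on the unit torus. Hence the mean of $\log(|w|/w^*)$ over $\mathbb T$ is at least $-C_0$, with $C_0=C_0(n,N)>0$.

Put $v\equiv e^{-\xi\cdot(z-z_0)}u/u(z_0)$, $A\equiv2C_0+2$ and
\[
\Phi\equiv\log|v|+M\log(|w|/w^*)-AM|z-z_0|^2/r^2 .
\]
Since $\log|v|$ is plurisubharmonic, the mean of $\Phi$ over $\mathbb T$ is at least $-(C_0+A/4)M$. On $|z-z_0|=r$ we have $\Phi\le(1-A)M$, which is smaller. So $\Phi$ attains its maximum over the ball at an interior point $z_1$, with $\Phi(z_1)\ge-(C_0+A/4)M$. As $\log|v|\le M$, it follows that $|w(z_1)|\ge cw^*$.

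Near $z_1$ the function $F\equiv\log v+M\log w$ is holomorphic. The first and second order conditions for a maximum, applied along all complex multiples of each coordinate vector, give $|\nabla F|\le CM/r$ and $|\partial_i^2F|\le CM/r^2$ at $z_1$. Therefore at $z_1$
\[
|\nabla\log v|\le CM/r,\qquad|\Delta\log v|\le CM/r^2,\qquad|\nabla U|\le Cr^{-N}.
\]
With $\gamma\equiv\nabla\log v(z_1)$, the eigenvalue equation at $z_1$ reads
\[
(\xi+\gamma)\cdot(\xi+\gamma)+\Delta\log v+\lambda=\nabla U\cdot(\xi+\gamma),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
For $z=x+iy$ put
\begin{equation}\label{sigma}
\sigma(z)\equiv|y|+\tfrac12\sqrt{1+|x|^2}.
\end{equation}
Choose $R$ with $K\subset\{\sigma<R\}$. Let $B\equiv B(0,2R+1)$ and $d\equiv R-\sigma$. Fix $\varepsilon\in(0,1)$, and put $u\equiv u_j/\|u_j\|_{L_2(B)}$ and $\tau\equiv\max\{\tau_j,\tau_*\}$, where $\tau_*$ is a large constant independent of $j$.

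Solutions $g$ of a fixed elliptic equation with analytic coefficients satisfy $|\nabla^\alpha g|\le C^{|\alpha|+1}\alpha!\,\|g\|_{L_2}$ on compact subsets \cite[Section 7.5]{Ho}. We apply this on $(-\varepsilon,\varepsilon)\times B$ to $e^{\tau_js}u(x)$, which is annihilated by $-\partial_s^2+L+1$. We get $\eta>0$ and $C$, independent of $j$, such that
\begin{equation}\label{near}
|u(x+iy)|\le Ce^{\varepsilon\tau}\qquad\text{for }|x|\le2R,\ |y|\le\eta .
\end{equation}

Let $\chi\equiv(1+\varepsilon)\tau|y|+d^{1-4N}$. The function $\log|u|-\chi$ attains its maximum over $\{\sigma<R\}$ at some point $z_0$. We claim that $|\im z_0|\le\eta$. Suppose not, and evaluate at $z_0$
\[
\xi\equiv\nabla_x\chi-i\nabla_y\chi,\qquad A\equiv(4N-1)d^{-4N},\qquad\Xi\equiv(1+\varepsilon)\tau+A .
\]
Then $|\nabla_y\chi|=\Xi$ and $|\nabla_x\chi|\le A/2$. Since $\tau+A/2\le\Xi/(1+\varepsilon)$,
\begin{equation}\label{nonchar}
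|\xi\cdot\xi+\lambda_j|\ge\Xi^2-A^2/4-\tau^2\ge\big(1-(1+\varepsilon)^{-2}\big)\Xi^2 .
\end{equation}
Put $r\equiv\Xi^{-1/(2N)}$, so that $d(z_0)\ge r^{1/2}$. If $\tau_*$ is large, then $r\le\min\{1,\eta/2,d(z_0)/4\}$. On the ball $|z-z_0|\le r$ the real Hessian of $\chi$ is then bounded by $C\Xi r^{-1/2}$. By the maximality of $z_0$ and Taylor's formula, Lemma \ref{local} applies with $M=C\Xi r^{3/2}\ge1$. Here $|\xi|\le2\Xi$ and $\delta\le C\Xi r^{1/2}+\Xi^{1/2}$, so $|\xi\cdot\xi+\lambda_j|=o(\Xi^2)$ as $\Xi\to\infty$. For large $\tau_*$ this contradicts \eqref{nonchar}, which proves the claim.

Now \eqref{near} gives $\log|u|\le\chi+\varepsilon\tau+C$ on $\{\sigma<R\}$. As $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Poles of the Drift}

\begin{theorem}\label{poles}
Assume {\rm(P)}. Then
\begin{equation}\label{form}
U(x)=Q(x)+2\sum_{i=1}^l\log W_i(e_i\cdot x),
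\end{equation}
where $Q$ is a real polynomial, $e_1,\dots,e_l$ are orthonormal $(l\ge0)$, and the $W_i$ are nonconstant monic real polynomials in one variable without real zeros. If $a$ is a zero of $W_i$, then
\begin{equation}\label{stieltjes}
e_i\cdot\nabla Q(z)+\sum_{a'\ne a}\frac{2\nu_{a'}}{a-a'}=0\qquad\text{whenever }e_i\cdot z=a .
\end{equation}
Here $a'$ runs over the distinct zeros of $W_i$ and $\nu_{a'}$ is the multiplicity of $a'$.
\end{theorem}

The idea that meromorphic Hadamard coefficients confine singularities to hyperplanes is due to Berest and Veselov \cite{BV}; see also \cite{CFV}. Our first lemma derives the required meromorphy from completeness.

\begin{lemma}\label{lines}
Assume {\rm(P)} and let $x_0,\theta\in\R^n$. The poles of the rational function $\zeta\mapsto\theta\cdot\nabla U(x_0+\zeta\theta)$ are simple, and its residues are positive even integers. All residues of $\zeta\mapsto V(x_0+\zeta\theta)$ vanish.
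\end{lemma}

\begin{proof}
We may take $|\theta|=1$. We may also assume that $n$ is even, since adding an independent Gaussian coordinate preserves (P) and changes $V$ on our line by a constant. Put
\[
G(s,x)\equiv\sum_j\frac{e^{-|s|\tau_j}}{2\tau_j}\,u_j(x_0)u_j(x).
\]
By the proof of Lemma \ref{rational} the series converges in distributions on $\R^{1+n}$, and $(-\partial_s^2+L+1)G=e^{U(x_0)}\delta_{(0,x_0)}$. By Theorem \ref{growth}, Lemma \ref{rational} and the Cauchy--Schwarz inequality, $G$ extends holomorphically from $s>0$ to
\begin{equation}\label{tube}
\{(s,z)\in\CC^{1+n}:\ \re s>|\im z|\}.
\end{equation}

Let $\Gamma\equiv s^2+(x-x_0)\cdot(x-x_0)$. As $V$ is analytic and $n+1\ge3$ is odd, Hadamard's construction \cite[Book II, Chapter III]{Ha} gives a local fundamental solution of $-\partial_s^2-\Delta+V+1$ proportional to $\Gamma^{(1-n)/2}\sum_{p\ge0}a_p(x)\Gamma^p$. The series converges uniformly in a complex neighbourhood of $(0,x_0)$, and
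\[
a_0=1,\qquad a_1(x)=\frac1{2(3-n)}\int_0^1(V+1)\big(x_0+t(x-x_0)\big)\,dt .
\]
Two fundamental solutions differ by an analytic function. So near $(0,x_0)$
\begin{equation}\label{hadamard}
G=c\,e^{U/2}\,\Gamma^{(1-n)/2}\sum_pa_p\Gamma^p+G_0,\qquad c\ne0,\quad G_0\text{ analytic}.
\end{equation}

We restrict to $z=x_0+\zeta\theta$ and use the variables $\alpha^2=s+i\zeta$, $\beta=s-i\zeta$. Then $\Gamma=\alpha^2\beta$ and $\zeta=i(\beta-\alpha^2)/2$. By \eqref{tube} the function
\[
F(\alpha,\beta)\equiv(\alpha\sqrt\beta)^{n-1}G(s,x_0+\zeta\theta)
\]
is holomorphic for $|\arg\alpha|<\pi/4$, $\re\beta>0$. Put $g_p(\zeta)\equiv(e^{U/2}a_p)(x_0+\zeta\theta)$. By \eqref{hadamard} and the identity theorem, for small $\alpha,\beta$ in this domain,
\begin{equation}\label{Fexp}
F=c\sum_pg_p(\zeta)(\alpha^2\beta)^p+(\alpha\sqrt\beta)^{n-1}G_0(s,x_0+\zeta\theta).
\end{equation}
So, for some $\varepsilon>0$, $F$ also extends holomorphically to $|\alpha|<\varepsilon$, $|\beta|<\varepsilon$, $\re\beta>0$.

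We spread this extension by Hartogs' argument. Let $K_0\subset K_1$ be closed discs in the half-plane $\re\beta>0$, with $K_0\subset\{|\beta|<\varepsilon\}$. By the two constants theorem there are a compact subset $K_2$ of the half-plane and $\vartheta\in(0,1)$ such that
\[
\sup_{K_1}|f|\le\big(\sup_{K_0}|f|\big)^\vartheta\big(\sup_{K_2}|f|\big)^{1-\vartheta}
\]
for every $f$ holomorphic in the half-plane. For $0<\delta<\varepsilon/4$ write $F=\sum_pf_p(\beta)(\alpha-\delta)^p$. Cauchy's estimates give $|f_p|\le C(\varepsilon/2)^{-p}$ on $K_0$ and $|f_p|\le C_\delta(\delta/2)^{-p}$ on $K_2$. So, uniformly on $K_1$, the radius of convergence is at least $\varepsilon^\vartheta\delta^{1-\vartheta}/2$, which exceeds $\delta$ when $\delta$ is small. Since $K_1$ is arbitrary, the Taylor coefficients of $F$ at $\alpha=0$ extend holomorphically to $\re\beta>0$.

The last term of \eqref{Fexp} is odd in $\alpha$. So the coefficients of $\alpha^0$ and $\alpha^2$ are
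\[
c\,g_0(i\beta/2)\qquad\text{and}\qquad c\,\beta g_1(i\beta/2)-\tfrac{ic}2\,g_0'(i\beta/2).
\]
Hence $g_0$ and $g_1$ extend holomorphically to $\im\zeta>0$. Along our line
\[
\theta\cdot\nabla U=2g_0'/g_0,\qquad V+1=2(3-n)\,(\zeta g_1/g_0)' .
\]
This proves both claims for $\im\zeta>0$. They follow for $\im\zeta<0$ by conjugation, and there are no real poles.
\end{proof}

\begin{lemma}\label{isotropic}
Let $p$ be an irreducible complex polynomial on $\CC^n$ without real zeros. Then $\nabla p\cdot\nabla p$ does not vanish identically on $D\equiv\{p=0\}$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Let $a$ minimise over $D$ the function $\sigma$ of \eqref{sigma}. Since $\im a\ne0$, the vector $\xi\equiv(\nabla_x\sigma-i\nabla_y\sigma)(a)$ is defined, and $\re\xi\cdot\xi\le-3/4$. It suffices to show that the direction of $\xi$ is a limit of directions of $\nabla p$ at smooth points of $D$.

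Let $m$ be the order of $p$ at $a$. As $t\downarrow0$, the polynomials $p_t(v)\equiv t^{-m}p(a+tv)$ converge to a nonzero form $p_0$. If $p_0(v)=0$, Hurwitz's theorem gives zeros $v_t\to v$ of $p_t$, and the minimality of $a$ gives $\re\xi\cdot v\ge0$. This applies to all complex multiples of $v$, so $\xi\cdot v=0$. Thus $p_0=c(\xi\cdot v)^m$.

Take linear coordinates $v=(v',v_n)$ with $v_n=\xi\cdot v$. By irreducibility, the resultant in $v_n$ of $p(a+v)$ and its $v_n$-derivative is a nonzero polynomial in $v'$. Choose a closed ball $B'\subset\CC^{n-1}$ on which its lowest homogeneous part has no zeros. For small $t$, the roots of $p_t(v',\cdot)$ are simple and holomorphic in $v'\in B'$. By Rouch\'e's theorem $m$ of them tend uniformly to $0$. By Cauchy's estimates their gradients at the centre of $B'$ tend to $0$. So the corresponding tangent hyperplanes of $D$ tend to $\{\xi\cdot v=0\}$.
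\end{proof}

\begin{proof}[Proof of Theorem \ref{poles}]
Let $p$ be an irreducible complex factor of $w$. Let $D^0$ be the set of smooth points of $D\equiv\{p=0\}$ which lie on no other component of $\{w=0\}$. The manifold
\[
\mathcal M\equiv\{(a,\theta)\in D^0\times\CC^n:\ \theta\cdot\nabla p(a)\ne0\}
\]
is connected. The Laurent coefficients at $\zeta=0$ of $\theta\cdot\nabla U(a+\zeta\theta)$ and of $V(a+\zeta\theta)$ are holomorphic functions on $\mathcal M$.

Real lines are Zariski dense among complex ones, so the complexification of some real line meets $D^0$ transversally. For complex $(x_0,\theta)$ near the parameters of this line, the intersection point $a(x_0,\theta)$ is holomorphic, and the pairs $(a(x_0,\theta),\theta)$ cover an open subset of $\mathcal M$. Lemma \ref{lines} applies for real $(x_0,\theta)$. By the identity theorem we conclude that, on all of $\mathcal M$,
\begin{itemize}
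\item[(a)] the principal part of $\theta\cdot\nabla U(a+\zeta\theta)$ is $2\nu/\zeta$, with a fixed integer $\nu\ge0$;
\item[(b)] the residue of $V(a+\zeta\theta)$ at $\zeta=0$ vanishes.
\end{itemize}

By (a) the field $X\equiv\nabla U-2\nu\nabla p/p$ has no pole along $D$. As $p$ divides the least common denominator $w$, we have $\nu\ge1$. Up to terms regular on $D^0$,
\begin{equation}\label{Vpole}
V=\nu(\nu+1)\frac{\nabla p\cdot\nabla p}{p^2}+\nu\,\frac{X\cdot\nabla p-\Delta p}p .
\end{equation}
Write $V=A/p^2$. Then (b) reads
\[
(\theta\cdot\nabla A)(\theta\cdot\nabla p)=A\,\nabla^2p(\theta,\theta)\qquad\text{on }D^0,
\]
and by continuity this holds for all $\theta$. By Lemma \ref{isotropic}, $A\ne0$ on a nonempty open subset of $D^0$. There $\nabla^2p(\theta,\theta)=0$ for every tangent vector $\theta$. So $D$ is locally the graph of a function with zero Hessian, and is therefore a hyperplane. Since it has no real points, the real and imaginary parts of its normal are linearly dependent. Thus we can take $p=e\cdot z-a$, where $e$ is a real unit vector and now $a\in\CC\setminus\R$.

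Subtracting the terms $2\nu\nabla p/p$ for all factors $p$ leaves a polynomial gradient. Conjugate hyperplanes carry the same $\nu$. Grouping parallel hyperplanes, we obtain \eqref{form} with pairwise nonparallel unit vectors $e_i$. By \eqref{Vpole}, condition (b) now says $e\cdot X=0$ on $D$. That is, for each zero $a$ of $W_i$ and for $e_i\cdot z=a$,
\begin{equation}\label{full}
e_i\cdot\nabla Q(z)+\sum_{a'\ne a}\frac{2\nu_{a'}}{a-a'}+2\sum_{j\ne i}(e_i\cdot e_j)\frac{W_j'}{W_j}(e_j\cdot z)=0 .
\end{equation}
If $l\ge2$, take a real $v\perp e_i$ with $e_j\cdot v\ne0$ for all $j\ne i$, and put $z=ae_i+Rv$. The last sum in \eqref{full} tends to $0$ as $R\to\infty$, while the other terms are polynomial in $R$. So this sum vanishes identically. Its coefficient of $R^{-2}$ has imaginary part
\[
-\im a\sum_{j\ne i}\deg W_j\,\frac{(e_i\cdot e_j)^2}{(e_j\cdot v)^2},
\]
because the zeros of each $W_j$ have real sum. Hence $e_i\cdot e_j=0$ for $j\ne i$, and \eqref{full} reduces to \eqref{stieltjes}.
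\end{proof}

\section{Behaviour of the Potential at Infinity}

\begin{theorem}\label{quadratic}
Assume {\rm(P)}. Then the polynomial $Q$ in \eqref{form} has degree at most two.
\end{theorem}

Comparing degrees in a single eigenvalue equation does not prove this. For instance, $x^2-y^2$ is an eigenfunction when $U=x^2y^2+x^2+y^2+\mathrm{const}$. Instead we follow a gradient trajectory which escapes to infinity. Bernstein's inequality limits its transversal instability by exactly the amount needed to keep the eigenfunctions bounded.

\begin{lemma}\label{curve}
Let $U$ have the form \eqref{form} with $q\equiv\deg Q\ge3$ and $\int e^{-U}dx=1$. Then there is a curve $\gamma(\zeta)=\zeta\theta+\sum_{j\ge0}\gamma_j\zeta^{-j}$, given by a finite sum with coefficients in $\R^n$, such that
\begin{itemize}
\item[(a)] $U(\gamma(r))\sim Mr^q$ as $r\to+\infty$, with $M>0$;
\item[(b)] for every polynomial eigenfunction $u$ of $L$, the function $u(\gamma(\zeta))$ is a polynomial in $1/\zeta$.
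\end{itemize}
\end{lemma}

\begin{proof}
By integrability the leading form $Q_q$ of $Q$ is nonnegative. So $q$ is even and $\kappa\equiv q/2-1$ is a positive integer. Let $M>0$ be the maximum of $Q_q$ on the unit sphere, attained at $\theta$. We use orthogonal coordinates $x=(r,y)\in\R\times\R^{n-1}$ with $\theta=(1,0)$. Put $c\equiv qM$ and $\mathcal H\equiv c^{-1}\nabla_y^2Q_q(\theta)$. Note that $\nabla Q_q(\theta)=c\theta$.

For a unit vector $e\perp\theta$, the function $g(\phi)\equiv Q_q(\theta\cos\phi+e\sin\phi)$ is a trigonometric polynomial of degree at most $q$, and $|g-M/2|\le M/2$. Bernstein's inequality gives $g''(0)\ge-q^2M/2$. Since $g''(0)=c\,(e\cdot\mathcal He-1)$, we obtain
\begin{equation}\label{bernstein}
\mathcal H+\kappa I\ge0 .
\end{equation}

The functions $\mathsf a\equiv c^{-1}r^{1-q}\partial_rQ$ and $\mathsf b\equiv c^{-1}r^{2-q}\nabla_yQ$ are polynomials in $1/r$ and $y$. At $1/r=0$ they equal $1$ and $\mathcal Hy+\mathrm{const}$, respectively. Since $\nabla U-\nabla Q$ is bounded on $\R^n$, the equation $Lu=\lambda u$ gives
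\begin{equation}\label{scaled}
\mathsf a\,r\partial_ru+\mathsf b\cdot\nabla_yu=c^{-1}r^{-2\kappa}\big(\Delta u+\lambda u+O(|\nabla u|)\big).
\end{equation}
Below, $\tilde O$ denotes a bound as $r\to+\infty$ up to a power of $\log r$.

There are real vector valued polynomials $Y_0,\dots,Y_\kappa$ such that $Y(r)\equiv\sum_jY_j(\log r)r^{-j}$ satisfies
\begin{equation}\label{trajectory}
\mathsf a(r,Y)\,rY'-\mathsf b(r,Y)=\tilde O(r^{-\kappa-1}).
\end{equation}
Indeed, the coefficient of $r^{-j}$ on the left is $Y_j'-(\mathcal H+jI)Y_j$ plus a polynomial in $\log r$ determined by $Y_0,\dots,Y_{j-1}$. It can be made zero, because $\mathcal H$ is diagonalisable and, for each $h\in\R$, the map $f\mapsto f'-hf$ is onto the space of polynomials. The $Y_j$ depend only on $Q$ and $\theta$.

Let $u\ne0$ be a polynomial eigenfunction. With independent variables $\ell\in\R$ and $\eta\in\R^{n-1}$, expand
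\begin{equation}\label{expansion}
u\Big(r,\ \sum_jY_j(\ell)r^{-j}+r^{-\kappa}\eta\Big)=\sum_{i\le s}r^iP_i(\ell,\eta).
\end{equation}
This is a finite sum with polynomial coefficients, and $s$ is chosen so that $P\equiv P_s\ne0$. Let $v(r,\eta)$ be its value at $\ell=\log r$. In the coordinates $(r,\eta)$ the operator $\nabla_y$ becomes $r^\kappa\nabla_\eta$, and $\partial_r$ becomes
\[
\partial_r-(r^\kappa Y'-\kappa\eta/r)\cdot\nabla_\eta .
\]
Fix $\eta$. Since $Y'=\tilde O(1/r)$, the right hand side of \eqref{scaled} is $c^{-1}\Delta_\eta v+\tilde O(r^{s-1})$. The left hand side is
\[
\mathsf a\,r\partial_rv+\big(r^\kappa(\mathsf b-\mathsf a\,rY')+\kappa\mathsf a\,\eta\big)\cdot\nabla_\eta v ,
\]
with $\mathsf a,\mathsf b$ evaluated at $y=Y+r^{-\kappa}\eta$. There $\mathsf a=1+\tilde O(1/r)$ and, by \eqref{trajectory}, $r^\kappa(\mathsf b-\mathsf a\,rY')=\mathcal H\eta+\tilde O(1/r)$. We divide by $r^s$. A polynomial in $\log r$ which is $\tilde O(1/r)$ vanishes, so
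\[
sP+\partial_\ell P+(\mathcal H+\kappa I)\eta\cdot\nabla_\eta P=c^{-1}\Delta_\eta P .
\]
The leading form $P^*$ of $P$ in the variables $(\ell,\eta)$ therefore satisfies
\[
(\mathcal H+\kappa I)\eta\cdot\nabla_\eta P^*=-sP^* .
\]
In coordinates which diagonalise $\mathcal H$, the operator on the left multiplies each monomial by a number, which is nonnegative by \eqref{bernstein}. Hence $s\le0$.

Setting $\ell=0$ and $\eta=0$ in \eqref{expansion} gives (b) for $\gamma(\zeta)\equiv(\zeta,\sum_jY_j(0)\zeta^{-j})$. Property (a) is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quadratic}]
Suppose that $q\ge3$, and let $\gamma$ be given by Lemma \ref{curve}. The maximum principle in the variable $1/\zeta$ and Theorem \ref{growth} give
\[
|u_j(\gamma(r))|\le\max_{|\zeta|=1}|u_j(\gamma(\zeta))|\le Ce^{C\tau_j}\|u_j\|_{L_2(B)},\qquad r\ge1,
\]
with $C$ and $B$ independent of $j$ and $r$. Let $p_t$ be the kernel of $P_t$ with respect to $\mu$. For $x=\gamma(r)$ and $0<t\le1$, Lemma \ref{rational} yields
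\[
p_t(x,x)=\sum_je^{-t\lambda_j}u_j(x)^2\le Ce^{C/t}\sum_je^{-\tau_j}\|u_j\|^2_{L_2(B)}\le C'e^{C/t}.
\]
On the other hand, $p_t$ dominates the kernel with Dirichlet condition on the ball $B(x,1)$. On this ball $V\le Cr^{2q-2}$. The Dirichlet heat kernel of $\Delta$ in a unit ball is bounded below on the diagonal at the centre, uniformly for $t\le1$. Conjugating by $e^{U/2}$, we get
\[
p_t(x,x)\ge c\exp\big(U(x)-Ctr^{2q-2}\big).
\]
Take $t=\varepsilon r^{2-q}$ with a small fixed $\varepsilon>0$. The two bounds give $\frac12Mr^q\le C\varepsilon^{-1}r^{q-2}$ for all large $r$, which is impossible.
\end{proof}

\section{The One Dimensional Factors}

We use the following result, written here for the monic Hermite polynomials. The symbol $\Wr$ denotes the Wronskian.

\begin{theorem}[Oblomkov \cite{O}; see also {\cite[Section 1]{FHV}}]\label{oblomkov}
Let $\mathcal V$ be a rational function with $\mathcal V(y)-y^2/4$ bounded at infinity. Suppose that for every $\lambda\in\CC$ all solutions of $-\psi''+\mathcal V\psi=\lambda\psi$ are meromorphic in $\CC$. Then, for some $r\ge0$ and integers $1\le l_1<\dots<l_r$,
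\[
\mathcal V=y^2/4-2\big(\log\Wr(H_{l_1},\dots,H_{l_r})\big)''+\mathrm{const}.
\]
\end{theorem}

\begin{lemma}\label{wronskian}
Let $r\ge1$ and $1\le l_1<\dots<l_r$. If all zeros of $\Wr(H_{l_1},\dots,H_{l_r})$ are real and nonzero, then $r=1$ and $l_1$ is even.
\end{lemma}

The proof begins with a count of real zeros, related to that of \cite{GG}, in which we allow multiple zeros. So we do not rely on Veselov's conjecture \cite{FHV} that the nonzero zeros are simple. The use of Sylvester's theorem is borrowed from Schur's work on the irreducibility of Hermite polynomials.

\begin{proof}
Put $\Omega_0\equiv1$, $\Omega_j\equiv\Wr(H_{l_1},\dots,H_{l_j})$ and
\[
\psi_{j,l}\equiv e^{-y^2/4}\,\Wr(H_{l_1},\dots,H_{l_j},H_l)/\Omega_j,\qquad\phi_j\equiv\psi_{j-1,l_j}=e^{-y^2/4}\,\Omega_j/\Omega_{j-1}.
\]
Fix $j\ge1$ and $l>l_j$, and write $\psi=\psi_{j-1,l}$, $\tilde\psi=\psi_{j,l}$, $\phi=\phi_j$. By the Darboux--Crum formulas \cite{Cr}, $\psi$ and $\phi$ solve Schr\"odinger equations with a common rational potential and with energies $l$ and $l_j$. The same is true of $\tilde\psi$ and $1/\phi$, and $\tilde\psi\phi=\psi'\phi-\psi\phi'$.

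For a meromorphic function $f$ let $Z(f)\equiv\sum_{c\in\R}|\ord_cf|$. We claim that
\begin{equation}\label{count}
Z(\tilde\psi)=Z(\psi)-1 .
\end{equation}
Two meromorphic solutions with a common potential have, at any point, orders $\kappa,\kappa'$ with $\kappa(\kappa-1)=\kappa'(\kappa'-1)$. So $\kappa=\kappa'$ or $\kappa+\kappa'=1$, and in both cases
\begin{equation}\label{sign}
\operatorname{sign}(\kappa-\kappa')=|\kappa|-|\kappa'| .
\end{equation}
Consider the real rational functions $S\equiv(\log(\psi/\phi))'$ and $T\equiv(\log(\tilde\psi\phi))'$. Since $(\tilde\psi\phi)'=(l_j-l)\psi\phi$, their product is the negative constant $l_j-l$. So they have the same topological degree as maps of the circle $\R\cup\{\infty\}$. We compute it by counting preimages of $\infty$. A simple real pole contributes minus the sign of its residue. At infinity $S\to0$, while $T\sim-y$ contributes $-1$. By \eqref{sign},
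\[
-\big(Z(\psi)-Z(\phi)\big)=-\big(Z(\tilde\psi)-Z(1/\phi)\big)-1,
\]
which is \eqref{count}.

As $Z(\psi_{0,l})=l$, we get $Z(\phi_j)=l_j-j+1=\deg\Omega_j-\deg\Omega_{j-1}$. In other words,
\[
\sum_{c\in\R}|\ord_c\phi_j|=\sum_{c\in\CC}\ord_c\phi_j .
\]
If $\Omega_j$ has only real zeros, then $\ord_c\phi_j\le0$ off the real line, and this identity forces all the orders to be nonnegative. So $\Omega_{j-1}$ divides $\Omega_j$. By downward induction $\Omega_1\mid\Omega_2\mid\dots\mid\Omega_r$. In particular $H_{l_1}(0)\ne0$, so $m\equiv l_1\ge2$ is even.

Suppose that $r\ge2$, and put $l\equiv l_2$. The polynomial $H_m$ has simple zeros and divides $\Omega_2=H_mH_l'-H_m'H_l$, so $H_m$ divides $H_l$. From
\[
(e^{-y^2/2}\Omega_2)'=(m-l)e^{-y^2/2}H_mH_l
\]
we then get $H_m^3\mid\Omega_2$, whence $l\ge2m+1$. Sylvester's theorem (see \cite{E}) states that a product of $m$ consecutive integers, each larger than $m$, has a prime factor $p>m$. So such a prime $p$ divides $l-i$ for some $0\le i<m$.

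The prime $p$ is odd, and the coefficients of $H_p$ are $\pm\binom p{2j}(2j-1)!!$. Hence $H_p=y^p$ modulo $p$, and the recurrence gives $H_{j+p}=y^pH_j$ modulo $p$ for all $j$. Since $H_m$ is monic, it divides $H_l$ in $\mathbb Z[y]$, and so it divides $y^{l-i}H_i$ in $\mathbb F_p[y]$. But $H_m(0)=\pm(m-1)!!$ is nonzero modulo $p$. Thus $H_m$ divides $H_i$ in $\mathbb F_p[y]$, which is impossible as $i<m$.
\end{proof}

\begin{proof}[Completion of the Proof of Theorem \ref{main}]
Assume (P). By Theorems \ref{poles} and \ref{quadratic}, $U$ has the form \eqref{form} with $\deg Q\le2$. By \eqref{stieltjes}, each $e_i$ is an eigenvector of $\nabla^2Q$. So in suitable orthogonal coordinates
\[
U=\sum_{i=1}^n\big(Q_i(x_i)+2\log W_i(x_i)\big),\qquad\deg Q_i\le2,
\]
where $W_i\equiv1$ for $i>l$. By integrability, either $Q_i''>0$ or $Q_i$ is constant. In the second case the polynomials in $L_2(\mu)$ have bounded degree in $x_i$, and so are not dense. Hence $Q_i''>0$ for all $i$. The spectrum of $L$ is then discrete, and all eigenfunctions of each factor are polynomials.

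After a translation and a dilation, a factor has the form
\[
U=x^2/2+2\log W+\mathrm{const},\qquad W=\prod_a(x-a)^{\nu_a}.
\]
We must show that $W=h_m$ for some even $m$, and may assume $W\ne1$. Relation \eqref{stieltjes} reads
\[
a+\sum_{a'\ne a}\frac{2\nu_{a'}}{a-a'}=0 .
\]
A zero $a$ with largest real part thus has $\re a\le0$, and one with smallest real part has $\re a\ge0$. So $a=iy_a$ with $y_a\in\R\setminus\{0\}$ for every zero. The same relation gives
\begin{equation}\label{V1}
V=\frac{x^2}4+\mathrm{const}+\sum_a\frac{\nu_a(\nu_a+1)}{(x-a)^2}.
\end{equation}
An eigenpolynomial of degree $d$ has eigenvalue $d$, so the eigenvalues are simple. As $V-x^2/4$ is bounded on $\R$, the min-max principle shows that the eigenvalues, in increasing order, satisfy $\lambda_j\le j+C$. Hence, for each $j_0$, the span $\mathcal U$ of $\{u_j:j\ge j_0\}$ has finite codimension in $\CC[x]$.

At a zero $a$, the equation $Lu=\lambda u$ has a regular singular point with exponents $0$ and $2\nu_a+1$. The Frobenius recursion has a solution with $u(a)\ne0$ exactly when a certain polynomial $\Theta(\lambda)$ vanishes. Suppose that $\Theta$ is not identically zero. Then, for large $j_0$, all elements of the $L$-invariant space $\mathcal U$ vanish at $a$. By finite codimension, $\mathcal U$ contains a nonzero polynomial in $(x-a)^2$. But $L$ lowers a positive even order of vanishing $2s$ by exactly two, because $2s(2s-1-2\nu_a)\ne0$. Applying $L$ repeatedly, we reach an element of $\mathcal U$ which does not vanish at $a$. This contradiction shows that $\Theta$ vanishes identically. So all solutions of $Lu=\lambda u$ are entire, for every $\lambda$.

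The corresponding solutions $ue^{-x^2/4}/W$ of the Schr\"odinger equation are therefore meromorphic. Substituting $x=iy$ in \eqref{V1}, we see that Theorem \ref{oblomkov} applies to
\[
\mathcal V(y)=\frac{y^2}4+\sum_a\frac{\nu_a(\nu_a+1)}{(y-y_a)^2}.
\]
So $\prod_a(y-y_a)^{\nu_a(\nu_a+1)/2}$ is proportional to a Wronskian of Hermite polynomials. By Lemma \ref{wronskian} it equals $H_m$ with $m$ even. Hence every $\nu_a$ equals $1$ and $W=h_m$. This proves (ii)$\Rightarrow$(iii). Together with Lemma \ref{spectral} and Proposition \ref{models}, it completes the proof.
\end{proof}

\begin{remark}
For potentials not of the form \eqref{model}, Theorem \ref{main} gives $\sup_k\rho_k<\infty$ without an explicit bound. It does not exclude a bounded gain over the spectral gap, because finitely many of the lowest eigenfunctions can be polynomials. This happens, for example, for the product of a measure having a spectral gap with a Gaussian measure of sufficiently large variance.
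\end{remark}

\end{document}
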